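\documentclass[10pt, letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Db}{\Delta_{\mathrm{between}}}
\newcommand{\Dw}{\Delta_{\mathrm{within}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Breakpoint Detection with an Unknown Signal]{The Sharp Exponent for Breakpoint Detection with an Unknown Signal Direction}
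\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62M10; Secondary 62H25, 62C20, 42A50, 15A42}
\keywords{Structural breaks, dominant breakpoint, signal selection, covariance change, confidence sets, factor models, Hilbert transform}

\begin{abstract}
A fixed projection of a multivariate time series has at most one dominant breakpoint. We determine how many there can be when the projection is unknown. Let the block second moments of a $p$-dimensional series have eigenvalues in $[m,M]$, fix $0<\Delta<M-m$, and put $r=(M-m)/\Delta$. The largest possible number of dates that are dominant in some direction, with contrast at least $\Delta$, is $p^{r+o(1)}$. The upper bound is pathwise and comes with a spectral procedure that outputs a list of this size containing all such dates. The lower bound holds even if every date must have a diverging signal-to-noise ratio. For observations of norm $O(\sqrt p)$ whose conditional second moments vary arbitrarily in the same range, we deduce that the sample size needed for a confidence set to exclude most dates is $p^{1+r+o(1)}$. If no contrast is prescribed, the count is $O(p^2)$ exactly when the required signal-to-noise ratio is at least of order~$p$. In factor models with small but otherwise general errors, the number of factors replaces $p$ in the bound on the list. The main tool is a matrix version of Zygmund's inequality for conjugate functions with the same exponent as in the scalar case.
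\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

A structural break in a large system need not be visible in every variable. A policy change may alter the risk of one portfolio while the rest of the market keeps fluctuating for unrelated reasons. Someone who knows the portfolio can date the break from its returns. Everybody else has to find the portfolio and the date from the same data.

Mathematically, we observe $x_1,\dots,x_n\in\R^p$, and the break shows in the second moments of a signal $y_t=U^\top x_t\in\R^q$. Gurdogan and Menz~\cite{GM} recently developed a model-free theory for a given signal. They call a date \emph{dominant} if the smallest contrast $\Db$ between blocks on opposite sides of it exceeds the largest fluctuation $\Dw$ between blocks on the same side. They show that a signal has at most one dominant breakpoint, and they find the sharp signal-to-noise ratio (SNR) $\Db/\Dw$ above which a ridge-tuned quasi-maximum-likelihood (QML) estimator recovers it. They also stress that success depends on the choice of $U$, that prior knowledge of $U$ is valuable, and that principal components may miss the break (see also~\cite{AueRiceSonmez}). This paper asks how much that knowledge is worth.

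For homogeneous regimes, an unknown direction is a well-studied difficulty. Wang and Samworth~\cite{WangSamworth} estimate a projection for changes in the mean. Wang, Yu, and Rinaldo~\cite{WangYuRinaldo} do so for covariance changes in sub-Gaussian data, where regimes of length $p$, up to logarithms, suffice for a change of fixed size. Duan, Bai, and Han~\cite{DBH,DBHmulti} treat one and several breaks in factor models. In these works the relevant population moment is constant within each regime, so any direction in which it moves points to a break. Once within-regime fluctuation is allowed, different directions can single out different dates. The best one can hope for is a short list that contains all of them.

We determine how short this list can be. Suppose that the block second moments of $(x_t)$ have eigenvalues in $[m,M]$, fix a contrast $0<\Delta<M-m$, and set
\begin{equation}\label{eq:r}
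r:=\frac{M-m}{\Delta}.
\end{equation}
Let $N$ be the largest possible number of dates that are dominant, with $\Db\ge\Delta$, for some scalar signal $u^\top x_t$ with $|u|=1$. Our main result, Theorem~\ref{thm:sieve} together with Proposition~\ref{prop:sharp}, states that for large $p$
\begin{equation}\label{eq:intro}
c\,\Bigl(\frac{p}{\log^5p}\Bigr)^{r}\;\le\;N\;\le\;(C\,p\log p)^{r}.
\end{equation}
The upper bound requires no stochastic model and does not depend on $n$. It is achieved by a procedure that we call the \emph{Hilbert sieve}, which computes operator norms of weighted averages and never searches over directions. The lower bound holds with an SNR of order at least $\log^2p$ at every one of the dates. Thus a large SNR, measured in a direction chosen from the data, says little about whether a date is special.

The exponent in~\eqref{eq:intro} can be arbitrarily large, although a second moment has only $p(p+1)/2$ parameters. Theorem~\ref{thm:snr} shows when counting parameters gives the right order. With no condition on the contrast, the number of dates that reach an SNR of $s\ge4$ for some signal is $O(p^2)$ if and only if $s$ is at least of order~$p$.

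For random data, \eqref{eq:intro} becomes a threshold for the sample size. Consider observations of norm $O(\sqrt p)$ whose conditional second moments vary arbitrarily between $mI$ and $MI$, and fix $\zeta>0$. If $n\ge p^{1+r+\zeta}$, the sieve yields a confidence set that contains all breakpoints of contrast $\Delta$ and covers a vanishing fraction of the sample. If $n\le p^{1+r-\zeta}$, no valid confidence set has this property (Theorem~\ref{thm:stochastic}). With a known direction, the exponent $1+r$ drops to $1$. For factor models with small errors, the number of factors takes the place of $p$ in the upper bound of~\eqref{eq:intro}, even if the loadings change in every block (Corollary~\ref{cor:factor}).

The upper bound rests on Zygmund's theorem that the conjugate of a bounded function is exponentially integrable~\cite[Chapter~VII]{Zygmund}. Matrix-valued conjugate functions are classical~\cite{GohbergKrein,Randri}, but an inequality with an unspecified constant would only give an exponent $Cr$. Proposition~\ref{prop:zygmund} keeps the scalar constant. Its proof uses an entropy form of the logarithmic estimate for nearly Hermitian matrices due to Kahan~\cite{Kahan}. The counting problem is also related to the ``greater-than'' function of communication complexity. From that field we borrow harmonic weights for ordered problems~\cite{HNS}, the comparison of integers through hashed prefixes~\cite{Nisan}, fingerprint vectors~\cite{BCWW,DeVore}, and trace-norm bounds for approximate rank~\cite{ALSV}.

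All results concern the worst case, and for small contrasts the list can be long. The lower bound on the sample size uses observations with heavy-tailed projections. For Gaussian data we do not determine the exact exponent (Remark~\ref{rem:gaussian}).

Section~\ref{sec:abstract} sets up the pathwise framework and states the main results. Section~\ref{sec:applications} applies them to random data and to factor models. The proofs are in Section~\ref{sec:proofs}.

\section*{Conventions and notation}

\begin{itemize}
\item We write $|\cdot|$ for the Euclidean norm and for cardinality, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$, and $\mathbf e_j$ is a standard basis vector.
\item $A\preceq B$ means that $B-A$ is positive semidefinite.
\item For a complex square matrix, $\Re F=(F+F^*)/2$ and $\Im F=(F-F^*)/(2\ii)$.
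\item The total variation distance is $d_{\rm TV}(P,P')=\sup_A|P(A)-P'(A)|$.
\item The positive constants $c,C$ may vary between occurrences. Unless they are called absolute, they may depend on $m,M,\Delta$ and on the constant $R$ of Section~\ref{sec:applications}.
\end{itemize}

\section{Abstract framework for breakpoints with an unknown signal}\label{sec:abstract}

A \emph{moment sequence} is a finite sequence $S_1,\dots,S_K$ of positive semidefinite matrices in $\R^{p\times p}$. The basic example comes from cutting the sample into consecutive blocks $I_1,\dots,I_K$ and setting
\[
S_j=\frac1{|I_j|}\sum_{t\in I_j}x_tx_t^\top .
\]
A \emph{split} is an index $k\in\{1,\dots,K-1\}$. Its two sides are $\{j\le k\}$ and $\{j>k\}$.

\begin{defn}[Dominant breakpoint for a signal]\label{def:dominant}
Let $U\in\R^{p\times q}$ have orthonormal columns. For a split $k$ put
\begin{align*}
\Db(k;U)&:=\min_{j\le k<j'}\|U^\top(S_j-S_{j'})U\|_F,\\
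\Dw(k;U)&:=\max_{j,j'\le k\ \text{or}\ j,j'>k}\|U^\top(S_j-S_{j'})U\|_F.
\end{align*}
The split $k$ is \emph{dominant for $U$} if $\Db(k;U)>\Dw(k;U)$.
\end{defn}

This is the finite-sample form of the definition in~\cite{GM}, which also compares unions of consecutive blocks. Including such unions leaves $\Dw$ unchanged and can only decrease $\Db$, so our upper bounds cover that version too. Our lower bounds use $q=1$, where the two versions agree at dominant splits. The next notion removes the reference to $U$.

\begin{defn}[$\Delta$-breakpoint]
A split $k$ is a \emph{$\Delta$-breakpoint} if $\|B-A\|\ge\Delta$ for all $A\in\conv\{S_j:j\le k\}$ and all $B\in\conv\{S_j:j>k\}$.
\end{defn}

\begin{lem}[Dominant splits are $\Delta$-breakpoints]\label{lem:dominant}
Let $k$ be dominant for $U\in\R^{p\times q}$. Then $k$ is a $\Delta$-breakpoint for $\Delta=\{(\Db^2-\Dw^2)/q\}^{1/2}$. If $q=1$, it is a $\Delta$-breakpoint for $\Delta=\Db$.
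\end{lem}

\begin{proof}
Let $A,A'$ be of the form $U^\top S_jU$ with $j\le k$, and let $B,B'$ be of this form with $j>k$. Then
\begin{align*}
2\langle B-A,B'-A'\rangle&=\|B-A'\|_F^2+\|B'-A\|_F^2-\|A-A'\|_F^2-\|B-B'\|_F^2\\
&\ge2(\Db^2-\Dw^2).
\end{align*}
By bilinearity the lower bound extends to convex combinations. The first claim follows from $\|U^\top XU\|_F\le\sqrt q\,\|X\|$. For $q=1$ the display shows that all the numbers $B-A$ have the same sign. Each has modulus at least $\Db$, hence so do their convex combinations.
\end{proof}

To include estimation error, we let the procedure act on symmetric matrices $\widehat S_j$ that approximate the $S_j$.

\begin{assumption}\label{ass:pathwise}
There are constants $0\le m<M$, $d\ge1$ and $\eta\ge0$ such that, for all $j$:
\begin{itemize}
\item[(A1)] {\bf Spectral range.} $mI\preceq S_j\preceq MI$.
\item[(A2)] {\bf Effective dimension.} $\Tr(S_j-mI)\le d\,(M-m)$.
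\item[(A3)] {\bf Accuracy.} $\|\widehat S_j-S_j\|\le\eta$.
\end{itemize}
\end{assumption}

Condition (A1) implies (A2) with $d=p$. In the purely pathwise setting one takes $\widehat S_j=S_j$ and $\eta=0$, so that (A1) is the only hypothesis.

\begin{defn}[Hilbert sieve]\label{def:sieve}
Fix a level $\delta>0$ and start with all splits as candidates. Given the candidates $k_1<\dots<k_N$, set $k_0=0$ and $k_{N+1}=K$. For $0\le i\le N$ let $\widehat A_i$ be the average of $\widehat S_j$ over $k_i<j\le k_{i+1}$. For $1\le i\le N$ put $n_i:=\min\{i,N+1-i\}$ and
\begin{equation}\label{eq:H}
H_i(\widehat A):=\sum_{j=1}^{n_i}\frac{\widehat A_{i+j-1}-\widehat A_{i-j}}{j}.
\end{equation}
Delete every $k_i$ with $\|H_i(\widehat A)\|<\delta\sum_{j=1}^{n_i}1/j$. Repeat until nothing is deleted, and output the set $\widehat{\mathcal K}$ of remaining candidates.
\end{defn}

The sum~\eqref{eq:H} is a discrete Hilbert transform in which distance is measured by the number of surviving candidates in between. The sieve stops after at most $K$ rounds. It does not use $m$, $M$ or $d$.

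\begin{theorem}[Listing all breakpoints]\label{thm:sieve}
Assume \textup{(A1)--(A3)} and let $4\eta<\Delta\le M-m$. The output of the Hilbert sieve at level $\Delta-2\eta$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\widehat{\mathcal K}$ contains every $\Delta$-breakpoint of $(S_j)$.
\item With an absolute constant $C$,
\[
|\widehat{\mathcal K}|\le\bigl(C\,d\log(2d)\bigr)^{(M-m)/(\Delta-4\eta)}.
\]
\end{enumerate}
\end{theorem}

With Lemma~\ref{lem:dominant}, $d=p$ and $\eta=0$, this gives the upper bound in~\eqref{eq:intro}. The exponent cannot be lowered.

\begin{proposition}[Sharpness]\label{prop:sharp}
Fix $0\le m<M$ and $0<\Delta<M-m$, and let $r$ be given by~\eqref{eq:r}. For all large $p$ there is a moment sequence of length $K\ge c\,(p/\log^5p)^r$ that satisfies \textup{(A1)} and has the following property. For every split $k$ there is a unit vector $u$ with
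\[
\Db(k;u)\ge\Delta\qquad\text{and}\qquad\Dw(k;u)\le\frac{C}{\log^2p}.
\]
\end{proposition}

\begin{remark}[Consequence for QML]
Take the sequence of Proposition~\ref{prop:sharp} and define the deterministic array $x_t=\sqrt p\,S_{\lceil Kt/n\rceil}^{1/2}\mathbf e_{1+(t\bmod p)}$. As $n\to\infty$, its second moments on macroscopic intervals converge to the corresponding averages of the $S_j$. If $p$ is large, every fraction $\theta=k/K\in[\frac14,\frac34]$ has, in its own direction, an SNR above the threshold $1/(2\sqrt{\theta(1-\theta)})$ of~\cite{GM}. By the main theorem of that paper, the QML estimator for this direction, with a suitable ridge, converges to $\theta$. One array therefore produces $p^{r-o(1)}$ different QML limits, all of which pass the SNR test.
\end{remark}

One may try to shorten the list by demanding a larger SNR in place of a fixed contrast. Let $N(p,s)$ be the supremum, over all moment sequences in dimension $p$, of the number of splits $k$ for which some $U$, of any dimension $q$, satisfies
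\[
\Db(k;U)>0\qquad\text{and}\qquad\Db(k;U)\ge s\,\Dw(k;U).
\]

\begin{theorem}[The critical SNR is of order $p$]\label{thm:snr}
Let $s=s_p\ge4$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item With an absolute constant $C$, we have $N(p,s)\le Cp^2\exp(Cp/s)$.
\item If $s_p/p\to0$, then $N(p,s_p)/p^2\to\infty$.
\item If $\ell$ is a positive integer with $8\ell^4(s+1)\le p$, then $N(p,s)\ge2^\ell-1$.
\end{enumerate}
In particular, $N(p,s_p)=O(p^2)$ if and only if $\liminf_p s_p/p>0$.
\end{theorem}

We do not determine the order of $\log N(p,s)$ for $s\ll p$. That question is close to the problem of the approximate rank of the triangular matrix of ones~\cite{ALSV}.

\subsection{Proof heuristic and the origin of the exponent}

Normalize so that $m=0$, $M=1$ and $\Delta=1/r$. If $N$ candidates survive, then $\|H_i\|$ is at least about $(\log N)/r$ for most $i$. By Zygmund's theorem, the transform~\eqref{eq:H} of a scalar sequence in $[0,1]$ exceeds $\lambda$ on at most a fraction of about $e^{-\lambda}$ of the indices. For diagonal matrices, a union bound shows that $\|H_i\|$ is typically at most about $\log p$. Comparing the two estimates gives $N\lesssim p^r$.

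For general matrices the same reasoning controls the eigenvalues $\mu_j$ of an analytic matrix function $F$ with $\Re F\approx H$ and $0\preceq\Im F\preceq\pi I$. It shows that $\sum_je^{\Re\mu_j}$ is typically at most about $p$. However, $F$ is not normal, and $\|\Re F\|$ may exceed $\max_j|\Re\mu_j|$ by a further $\log p$. Adding the two bounds would give the exponent $2r$. Lemma~\ref{lem:entropy} shows that the two gains cannot be added. In a Schur basis of $F$, a unit vector $u$ gains from non-normality at most the entropy of the weights $\omega_j=|u_j|^2$. Hence
\[
u^*(\Re F)u\le\sum_j\omega_j\Bigl(\Re\mu_j+\log\frac1{\omega_j}\Bigr)+O(1)\le\log\sum_je^{\Re\mu_j}+O(1).
\]

For the lower bound, write the dates with $\ell$ binary digits. The order of two dates is decided by the first digit in which they differ. A space of dimension about $2^{\ell/r}$ can store a fraction $1/r$ of the digits, together with a short fingerprint of the earlier digits that were skipped. A randomly placed window of that length contains the deciding digit with probability $1/r$. This gives $2^\ell\approx p^r$ dates with contrast $1/r$.

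\section{Breakpoint detection in random data and in factor models}\label{sec:applications}

We first consider random observations whose second moments may change at every step and may depend on the past.

\begin{assumption}\label{ass:stochastic}
The sequence $x_1,\dots,x_n\in\R^p$ is adapted to a filtration $(\mathcal F_t)$. With $\Sigma_t:=\mathbb E[x_tx_t^\top\mid\mathcal F_{t-1}]$, the following hold almost surely for all $t$:
\begin{itemize}
\item[(S1)] {\bf Spectral range.} $mI\preceq\Sigma_t\preceq MI$.
\item[(S2)] {\bf Bounded energy.} $|x_t|^2\le Rp$.
\end{itemize}
\end{assumption}

Condition (S2) holds, for example, when the coordinates are bounded. Breakpoints now refer to the unobserved moment sequence $\Sigma_1,\dots,\Sigma_n$.

\begin{theorem}[Sharp threshold for the sample size]\label{thm:stochastic}
Fix $0\le m<M$, $R\ge2M$ and $0<\Delta<M-m$, and let $r$ be given by~\eqref{eq:r}. Let $p$ be large and $n=n_p\ge2$.
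\begin{enumerate}[label=\textup{(\roman*)}]
\item Two runs of the Hilbert sieve give a set $\widehat{\mathcal T}\subset\{1,\dots,n\}$ with the following property. Under Assumption~\ref{ass:stochastic}, with probability at least $1-1/(np)$, it contains all $\Delta$-breakpoints of $(\Sigma_t)$ and
\[
|\widehat{\mathcal T}|\le C\,p^{1+r}(\log p)^{r+2}\log(np).
\]
\item Fix $\zeta,\alpha\in(0,1)$ and put $n':=\min\{n-1,\lfloor p^{1+r-\zeta}\rfloor\}$. There are laws $P_1,\dots,P_{n'}$ of independent centered observations satisfying Assumption~\ref{ass:stochastic} with the following two properties. Under $P_\tau$, the date $\tau$ is dominant for a unit vector, with $\Db\ge\Delta$ and $\Dw\le C/\log^2p$. Every set $\widehat{\mathcal T}$ computed from the data such that $P_\tau(\tau\in\widehat{\mathcal T})\ge1-\alpha$ for all $\tau\le n'$ satisfies
\[
\max_{\tau\le n'}\mathbb E_\tau|\widehat{\mathcal T}|\ge(1-\alpha-o(1))\,n'\qquad\text{as }p\to\infty.
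\]
\end{enumerate}
\end{theorem}

If $\log n=p^{o(1)}$, the optimal worst-case expected size of a confidence set is therefore $\min\{n,p^{1+r}\}\,p^{o(1)}$. For $n\le p^{1+r-\zeta}$, no procedure does asymptotically better in the worst case than keeping each date with probability $1-\alpha$.

\begin{remark}[The value of knowing the signal]
If the direction $u$ is known, the proof of (i) can be applied to the scalars $u^\top\widehat S_ju$, with $d=1$. It gives a set of size at most $Cp\log^2p\,\log(np)$. The exponent $1$ is optimal when $n\ge p$, because the laws $P_\tau$ with $\tau\le p^{1-\zeta/2}$ in the proof of (ii) share one direction. Not knowing the signal thus costs a factor $p^{r+o(1)}$.
\end{remark}

\begin{remark}[Gaussian data]\label{rem:gaussian}
The factor $p^r$ does not depend on the tails. Independent Gaussian vectors with the covariances of Proposition~\ref{prop:sharp} have $p^{r-o(1)}$ dominant breakpoints, each of which must be covered. The additional factor $p$ in Theorem~\ref{thm:stochastic}(ii) is obtained from observations with heavy-tailed projections. We do not know how much of it remains for Gaussian data.
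\end{remark}

In a factor model the effective dimension in (A2) is small, whatever the value of~$p$.

\begin{corollary}[Factor models with arbitrary loadings]\label{cor:factor}
Let $x_t=\Lambda_jf_t+e_t$ for $t\in I_j$, with arbitrary $\Lambda_j\in\R^{p\times q}$, $f_t\in\R^q$ and $e_t\in\R^p$. Let $\widehat S_j$, $S_j$ and $E_j$ be the second moments on $I_j$ of $x_t/\sqrt p$, $\Lambda_jf_t/\sqrt p$ and $e_t/\sqrt p$. Suppose that $\|S_j\|\le M$ and $\|E_j\|\le\varepsilon$ for all $j$, and put $\eta:=2\sqrt{M\varepsilon}+\varepsilon$. If $4\eta<\Delta\le M$, the Hilbert sieve at level $\Delta-2\eta$ retains every $\Delta$-breakpoint of $(S_j)$, and
\[
|\widehat{\mathcal K}|\le\bigl(C\,q\log(2q)\bigr)^{M/(\Delta-4\eta)}
\]
with an absolute constant $C$.
\end{corollary}

\begin{proof}
By the Cauchy--Schwarz inequality, $\|\widehat S_j-S_j\|\le2\|S_j\|^{1/2}\|E_j\|^{1/2}+\|E_j\|\le\eta$. Since $S_j$ has rank at most $q$, Theorem~\ref{thm:sieve} applies with $m=0$ and $d=q$.
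\end{proof}

The bound involves neither $n$ nor $p$. It needs no law of large numbers for the factors, and the sieve estimates neither the loadings nor their rank. For $\varepsilon=0$ and $\Delta<M$, the exponent is optimal as $q\to\infty$, by Proposition~\ref{prop:sharp} in dimension~$q$.

\section{Proofs}\label{sec:proofs}

Subsection~\ref{sec:aux} contains the two main tools. These are the matrix Zygmund inequality (Proposition~\ref{prop:zygmund}, with its discrete form in Lemma~\ref{lem:discrete}) and the digit construction (Lemma~\ref{lem:digits}). Subsection~\ref{sec:mainproofs} derives the main results from them.

\subsection{Auxiliary results}\label{sec:aux}

All constants in this subsection are absolute, and $d\ge1$.

\begin{lem}[Entropy bound for triangular truncation]\label{lem:entropy}
Let $u\in\mathbb C^p$ be a unit vector, and set $\omega_j:=|u_j|^2$ and $c_j:=\min\{1/\omega_j,d\}$. Let $G$ be the Hermitian matrix with entries $G_{kj}:=\ii\sgn(k-j)\,u_k\bar u_j$. If $0\preceq B\preceq\pi I$ and $\Tr B\le\pi d$, then
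\[
\Tr(BG)\le\sum_j\omega_j\log c_j+2\pi .
\]
\end{lem}

\begin{proof}
We first locate the positive eigenvalues of $G$. Let $Gv=\lambda v$ with $\lambda>0$ and $v\ne0$. For $0\le k\le p$ put $s_k:=\sum_{j\le k}\bar u_jv_j-\sum_{j>k}\bar u_jv_j$. Then $s_p=-s_0$ and $s_k-s_{k-1}=2\bar u_kv_k$. The eigenvalue equation reads
\[
2\lambda v_k=\ii u_k(s_k+s_{k-1}).
\]
Multiplying by $\bar u_k$ gives $\lambda(s_k-s_{k-1})=\ii\omega_k(s_k+s_{k-1})$, that is,
\[
s_k=\frac{\lambda+\ii\omega_k}{\lambda-\ii\omega_k}\,s_{k-1}=e^{2\ii\arctan(\omega_k/\lambda)}s_{k-1}.
\]
So $v$ is determined linearly by $s_0$. It follows that $s_0\ne0$ and that $\lambda$ is a simple eigenvalue. The condition $s_p=-s_0$ becomes
\[
\psi(\lambda):=\sum_k\arctan\frac{\omega_k}{\lambda}\in\Bigl\{\frac\pi2,\frac{3\pi}2,\dots\Bigr\}.
\]
The function $\psi$ is strictly decreasing and $\psi(\lambda)\le1/\lambda$. Hence the number $\nu(\lambda)$ of eigenvalues larger than $\lambda>0$ satisfies $\nu(\lambda)\le\psi(\lambda)/\pi+\frac12$, and it vanishes for $\lambda\ge1$.

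Since $G\preceq(G-d^{-1}I)_++d^{-1}I$, we obtain
\[
\Tr(BG)\le\pi\Tr(G-d^{-1}I)_++\pi=\pi\int_{1/d}^1\nu(\lambda)\,d\lambda+\pi\le\int_{1/d}^1\psi(\lambda)\,d\lambda+\frac{3\pi}2 .
\]
Bound $\arctan(\omega_j/\lambda)$ by $\pi/2$ for $\lambda\le\omega_j$ and by $\omega_j/\lambda$ otherwise. Its integral over $[1/d,1]$ is then at most $\frac\pi2\omega_j+\omega_j\log c_j$. Summing over $j$ proves the claim.
\end{proof}

\begin{lem}[Real part versus eigenvalues]\label{lem:pointwise}
Let $F\in\mathbb C^{p\times p}$ satisfy $0\preceq\Im F\preceq\pi I$ and $\Tr\Im F\le\pi d$. Write its eigenvalues, with multiplicity, as $\alpha_j+\ii\beta_j$. Then $\beta_j\in[0,\pi]$, and for $0<a<1$
\[
\exp\bigl(a\|\Re F\|\bigr)\le2e^{2\pi}\Bigl(d+\sum_j\bigl(\cosh(a\alpha_j)-1\bigr)\Bigr).
\]
\end{lem}

\begin{proof}
After a unitary change of basis, $F$ is upper triangular. Put $A=\Re F$ and $B=\Im F$. Then $A_{jj}=\alpha_j$ and $\beta_j=B_{jj}\in[0,\pi]$. For $j>k$ we have $A_{jk}+\ii B_{jk}=0$. As $A$ and $B$ are Hermitian, $A_{jk}=\ii\sgn(k-j)B_{jk}$ for all $j\ne k$. For a unit vector $u$, Lemma~\ref{lem:entropy} therefore gives
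\[
u^*Au=\sum_j\omega_j\alpha_j+\Tr(BG)\le\sum_j\omega_j(\alpha_j+\log c_j)+2\pi .
\]
By Jensen's inequality and $c_j^a\le c_j$,
\[
e^{a\,u^*Au}\le e^{2\pi}\sum_j\omega_jc_je^{a\alpha_j}\le2e^{2\pi}\sum_j\omega_jc_j\bigl(1+(\cosh(a\alpha_j)-1)\bigr).
\]
We have $\sum_j\omega_jc_j\le d$ and $\omega_jc_j\le1$. This proves the bound for the largest eigenvalue of $A$. For the smallest one, apply the same argument to $-F^*=-A+\ii B$, whose eigenvalues are $-\alpha_j+\ii\beta_j$.
\end{proof}

\begin{proposition}[Matrix Zygmund inequality]\label{prop:zygmund}
Let $F$ be an analytic function on the unit disc with values in $\mathbb C^{p\times p}$. Suppose that $\Re F(0)=0$, and that $0\preceq\Im F\preceq\pi I$ and $\Tr\Im F\le\pi d$ everywhere. Then, for all $a,\varrho\in(0,1)$,
\[
\frac1{2\pi}\int_0^{2\pi}\exp\bigl(a\|\Re F(\varrho e^{\ii\theta})\|\bigr)\,d\theta\le\frac{Cd}{1-a}.
\]
\end{proposition}

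\begin{proof}
The function
\[
\Phi(z):=\Re\Tr\Bigl[\cosh\Bigl(a\bigl(F(z)-\tfrac{\ii\pi}2I\bigr)\Bigr)-\cos\bigl(\tfrac{a\pi}2\bigr)I\Bigr]
\]
is harmonic. In terms of the eigenvalues $\alpha_j+\ii\beta_j$ of $F(z)$,
\begin{align*}
\Phi(z)&=\sum_j\Bigl[\cosh(a\alpha_j)\cos\bigl(a(\beta_j-\tfrac\pi2)\bigr)-\cos\bigl(\tfrac{a\pi}2\bigr)\Bigr]\\
&\ge(1-a)\sum_j\bigl(\cosh(a\alpha_j)-1\bigr),
\end{align*}
because $\beta_j\in[0,\pi]$ and $\cos(a\pi/2)\ge1-a$. At $z=0$ all $\alpha_j$ vanish. Since the cosine is $1$-Lipschitz, $\Phi(0)\le\sum_j\beta_j\le\pi d$. By the mean value property, the average of $\sum_j(\cosh(a\alpha_j)-1)$ over the circle $|z|=\varrho$ is at most $\pi d/(1-a)$. Lemma~\ref{lem:pointwise} completes the proof.
\end{proof}

\begin{lem}[Discrete form]\label{lem:discrete}
Let $N\ge1$, and let $B_0,\dots,B_N$ be real symmetric matrices with $0\preceq B_j\preceq I$ and $\Tr B_j\le d$. Define $H_i(B)$ as in~\eqref{eq:H}, and let $\mathcal M:=\{i:n_i\ge(N+1)/4\}$. Then, for $0<a<1$,
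\[
\frac1{|\mathcal M|}\sum_{i\in\mathcal M}\exp\bigl(a\|H_i(B)\|\bigr)\le\frac{Cd}{1-a}.
\]
\end{lem}

\begin{proof}
Put $\gamma:=2\pi/(N+1)$ and $\varrho:=1-1/(N+1)\ge\frac12$. Let $B(t)$ be the $2\pi$-periodic function that equals $B_j$ on $[j\gamma,(j+1)\gamma)$, and define
\[
F(z):=\frac\ii2\int_0^{2\pi}\frac{e^{\ii t}+z}{e^{\ii t}-z}\,B(t)\,dt .
\]
Then $\Im F$ is $\pi$ times the Poisson integral of $B$, and $\Re F(0)=0$. So Proposition~\ref{prop:zygmund} applies. Moreover,
\[
\Re F(\varrho e^{\ii\theta})=\int_{-\pi}^\pi\kappa(v)B(\theta+v)\,dv,\qquad
\kappa(v):=\frac{\varrho\sin v}{(1-\varrho)^2+4\varrho\sin^2(v/2)} .
\]
We have $|\kappa(v)|\le C/\gamma$ for $|v|\le\gamma$. Comparison with $\frac12\cot(v/2)$ gives $|\kappa(v)-1/v|\le C(1+\gamma^2/|v|^3)$ for $\gamma\le|v|\le\pi$.

Fix $i\in\mathcal M$. Let $g$ be the odd $2\pi$-periodic function that equals $1/(j\gamma)$ on $((j-1)\gamma,j\gamma)$ for $1\le j\le n_i$ and vanishes on $(n_i\gamma,\pi)$. Then
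\[
H_i(B)=\int_{-\pi}^\pi g(v)B(i\gamma+v)\,dv .
\]
Since $n_i\gamma\ge\pi/2$, both $g$ and $\kappa$ are within a constant of $v^{-1}\one\{|v|\ge\gamma\}$ in $L^1(-\pi,\pi)$. The total variation of $g$ over one period is $4/\gamma$. Translating $g$ by at most $\gamma$ therefore changes it by at most $4$ in $L^1$. As $\|B(t)\|\le1$, we conclude that
\[
\|H_i(B)-\Re F(\varrho e^{\ii\theta})\|\le C\qquad\text{for }\theta\in[i\gamma,(i+1)\gamma).
\]
Integrate over these disjoint arcs and use $|\mathcal M|\ge(N+1)/4$. The claim follows from Proposition~\ref{prop:zygmund}.
\end{proof}

The lower bounds use the polynomial fingerprints of~\cite{DeVore}. For a prime $Q$ and a polynomial $f$ over the field $\mathbb F_Q$, define the unit vector
\[
\varphi(f):=Q^{-1/2}\sum_{t\in\mathbb F_Q}\mathbf e_{(t,f(t))}\in\R^{Q^2}.
\]
Counting the roots of $f-f'$ shows that
\begin{equation}\label{eq:fingerprint}
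0\le\langle\varphi(f),\varphi(f')\rangle\le\frac{\deg(f-f')}Q\qquad\text{for }f\ne f'.
\end{equation}

\begin{lem}[Digit construction]\label{lem:digits}
Let $1\le w\le\ell$ be integers, let $Q$ be a prime, and let $p\ge\ell\,2^wQ^2$. For $0\le j,k<2^\ell$ there are unit vectors $u_k\in\R^p$ and orthonormal sets $\mathcal V_j\subset\R^p$ such that the projections $\Pi_j:=\sum_{v\in\mathcal V_j}vv^\top$ satisfy
\begin{equation}\label{eq:comparison}
0\le u_k^\top\Pi_ju_k-\frac w\ell\,\one\{k<j\}\le\frac{\ell^2}{Q^2}.
\end{equation}
Moreover, for $1\le J<2^\ell$,
\begin{equation}\label{eq:changes}
\sum_{j=0}^{J-1}|\mathcal V_j\triangle\mathcal V_{j+1}|\le4\ell Q^2J .
\end{equation}
\end{lem}

\begin{proof}
Write integers with $\ell$ binary digits, the most significant digit first. A \emph{window} $W$ is one of the $\ell$ cyclic shifts of $\{1,\dots,w\}$ inside $\{1,\dots,\ell\}$. Every position belongs to exactly $w$ of them.

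For a given window, divide the positions into four consecutive, possibly empty intervals such that $W$ is the union of the first and the third. If $W$ does not wrap around, take the first interval empty. If it does, take the fourth interval empty. For an integer $j$, let $j^{(1)}$ and $j^{(3)}$ be the integers formed by its digits in the first and the third interval. Let $j^{(2)}$ be the polynomial over $\mathbb F_Q$ whose coefficients are its digits in the second interval. An empty string is read as $0$.

Let $w_1$ and $w_3$ be the lengths of the first and the third interval. In the space $\R^{2^{w_1}}\otimes\R^{Q^2}\otimes\R^{2^{w_3}}$, which has dimension $2^wQ^2$, set
\begin{align*}
u_k^W&:=\mathbf e_{k^{(1)}}\otimes\varphi(k^{(2)})\otimes\mathbf e_{k^{(3)}},\\
\mathcal V_j^W&:=\bigl\{\mathbf e_a\otimes\mathbf e_b\otimes\mathbf e_c:a<j^{(1)},\ b,c\text{ arbitrary}\bigr\}\\
&\qquad\cup\bigl\{\mathbf e_{j^{(1)}}\otimes\varphi(j^{(2)})\otimes\mathbf e_c:c<j^{(3)}\bigr\}.
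\end{align*}
Here the outer bases are indexed from $0$. The set $\mathcal V_j^W$ is orthonormal, and
\begin{align*}
\sum_{v\in\mathcal V_j^W}\langle v,u_k^W\rangle^2
&=\one\{k^{(1)}<j^{(1)}\}\\
&\quad+\one\{k^{(1)}=j^{(1)}\}\,\langle\varphi(k^{(2)}),\varphi(j^{(2)})\rangle^2\,\one\{k^{(3)}<j^{(3)}\}.
\end{align*}
If the first digit in which $j$ and $k$ differ lies in $W$, this equals $\one\{k<j\}$. If that digit lies in the second interval, it belongs to $[0,\ell^2/Q^2]$ by~\eqref{eq:fingerprint}. In all other cases it is zero. Now embed the $\ell$ spaces orthogonally into $\R^p$, and put $u_k:=\ell^{-1/2}\sum_Wu_k^W$ and $\mathcal V_j:=\bigcup_W\mathcal V_j^W$. Averaging over the windows gives~\eqref{eq:comparison}.

For~\eqref{eq:changes}, fix $W$ and let $j$ run from $0$ to $J$. The set $\mathcal V_0^W$ is empty. The number of vectors of the first kind that enter is $J^{(1)}Q^22^{w_3}\le JQ^2$. At most one vector of the second kind enters in each step, because $j^{(3)}$ is reset to $0$ whenever $(j^{(1)},j^{(2)})$ changes. Every departure is preceded by an entry. So each window contributes at most $2(Q^2+1)J\le4Q^2J$.
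\end{proof}

\subsection{Proof of the main results}\label{sec:mainproofs}

\subsubsection{Proof of Theorem~\ref{thm:sieve}}
In any round, let $A_i$ be the average of the $S_j$ over the segment that defines $\widehat A_i$. Put $h_i:=\sum_{j\le n_i}1/j$. By (A3),
\begin{equation}\label{eq:perturb}
\|H_i(\widehat A)-H_i(A)\|\le2\eta h_i .
\end{equation}

\emph{Argument for} (i). The matrix $H_i(A)/h_i$ is the difference of an element of $\conv\{S_j:j>k_i\}$ and an element of $\conv\{S_j:j\le k_i\}$. If $k_i$ is a $\Delta$-breakpoint, then~\eqref{eq:perturb} gives $\|H_i(\widehat A)\|\ge(\Delta-2\eta)h_i$. Hence $k_i$ is never deleted.

\emph{Argument for} (ii). Let $N=|\widehat{\mathcal K}|\ge1$ and consider the last round, in which nothing is deleted. Put
\[
B_i:=\frac{A_i-mI}{M-m},\qquad r_\eta:=\frac{M-m}{\Delta-4\eta}\ge1,\qquad Y:=\Bigl(\frac{N+1}4\Bigr)^{1/r_\eta}.
\]
By (A1) and (A2), the $B_i$ satisfy the hypotheses of Lemma~\ref{lem:discrete}. By~\eqref{eq:perturb} and $h_i\ge\log n_i$, we have $\|H_i(B)\|\ge h_i/r_\eta\ge\log Y$ for every $i\in\mathcal M$. Therefore $Y^a\le Cd/(1-a)$ for all $a\in(0,1)$. The choice $a=1-1/(2+\log d)$ gives
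\[
Y\le\bigl(Cd(2+\log d)\bigr)^{1+1/(1+\log d)}\le C'd\log(2d).
\]
Finally, $N\le4Y^{r_\eta}\le(4Y)^{r_\eta}$. \qed

\subsubsection{Proof of Proposition~\ref{prop:sharp}}\label{sec:proofsharp}
Let $\ell$ be the largest integer with $16\ell^52^{\ell/r}\le p$. For large $p$,
\begin{equation}\label{eq:ell}
c\log p\le\ell\le C\log p\qquad\text{and}\qquad2^\ell\ge c\,(p/\log^5p)^r .
\end{equation}
Choose a prime $Q\in[\ell^2,2\ell^2]$ and set $w:=\lceil\ell/r\rceil+1$. Since $r>1$, we have $w\le\ell$ for large $p$. Also $\ell\,2^wQ^2\le16\ell^52^{\ell/r}\le p$. Apply Lemma~\ref{lem:digits} and define
\[
S_{j+1}:=mI+(M-m)\Pi_j,\qquad0\le j<K:=2^\ell .
\]
Then (A1) holds. By~\eqref{eq:comparison}, for $0\le k\le K-2$,
\[
\Db(k+1;u_k)\ge(M-m)\Bigl(\frac w\ell-\frac1{\ell^2}\Bigr)\ge\Delta,\qquad
\Dw(k+1;u_k)\le\frac{M-m}{\ell^2}.
\]
Together with~\eqref{eq:ell}, this proves the proposition. \qed

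\subsubsection{Proof of Theorem~\ref{thm:snr}}
\emph{Argument for} (i). Let $k_1<\dots<k_N$ be splits counted by $N(p,s)$, and let $U_i$ be a signal for $k_i$. Put $A_i:=U_i^\top S_{k_i}U_i$ and $B_i:=U_i^\top S_{k_i+1}U_i$, and define
\[
L_{ij}:=\frac{\langle U_i^\top S_{k_j+1}U_i-A_i,\;B_i-A_i\rangle}{\|B_i-A_i\|_F^2}.
\]
By the Cauchy--Schwarz inequality, $|L_{ij}-\one\{j\ge i\}|\le1/s$. For each $i$, the entry $L_{ij}$ is an affine function of the symmetric matrix $S_{k_j+1}$. So $L$ has rank at most $D:=p(p+1)/2+1\le2p^2$.

We may assume $N\ge D$. Set $b:=\lfloor N/D\rfloor$, keep the first $Db$ indices, and divide them into $D$ consecutive groups of size $b$. Let $T_{ij}$ be $1$ if $j$ lies in a later group than $i$, and $0$ otherwise. Then $L-T$ has rank at most $2D$, and
\[
\|L-T\|_F\le b\sqrt D+Db/s .
\]
Let $Z_{ij}:=1/(j-i+\frac12)$ if $i$ and $j$ lie in the same group, and $Z_{ij}:=0$ otherwise. Each diagonal block of $Z$ is a section of the Toeplitz operator with symbol $\sum_{v\in\mathbb Z}e^{\ii vt}/(v+\frac12)$. This symbol has modulus $\pi$, so $\|Z\|\le\pi$. The trace norm is at most the square root of the rank times the Frobenius norm. Hence
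\[
\langle Z,L-T\rangle\le\pi\sqrt{2D}\,\|L-T\|_F\le\sqrt2\,\pi Db\,(1+\sqrt D/s).
\]

In each block, the positive entries of $Z$ are those with $j\ge i$. Their sum $z_+$ is at least $\log(b!)\ge b(\log b-1)$. The moduli of the negative entries sum to at most $z_+$. Since $s\ge4$,
\[
\langle Z,L-T\rangle\ge Dz_+(1-2/s)\ge\tfrac12Db(\log b-1).
\]
Comparing the two bounds gives $\log b\le C(1+p/s)$. The claim follows from $N\le2Db$.

\smallskip
\emph{Argument for} (ii). Fix an integer $G\ge1$. For large $p$ choose a prime $Q\in[\sqrt p/4,\sqrt p/2]$, so that $Q\ge G$. Let $f_c$, $1\le c\le Q^4$, be the polynomials over $\mathbb F_Q$ of degree at most $4$ with constant term zero. Let $(a_c,b_c)$ enumerate $\{1,\dots,Q^2\}^2$. Order the pairs $(c,g)$ with $0\le g<G$ lexicographically. On $(\R^{Q^2})^4\subset\R^p$ define vectors and quadratic forms by
\begin{align*}
u_{c,g}&:=\bigl(\mathbf e_{a_c},\mathbf e_{b_c},\varphi(f_c),\varphi(f_c+g)\bigr),\\
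\mathcal Q_{c',g'}(v_1,\dots,v_4)&:=\sum_{c<c'}\langle v_1,\mathbf e_{a_c}\rangle\langle v_2,\mathbf e_{b_c}\rangle
+\langle v_3,\varphi(f_{c'})\rangle\sum_{g<g'}\langle v_4,\varphi(f_{c'}+g)\rangle .
\end{align*}
At $u_{c,g}$ the first term equals $\one\{c<c'\}$. By~\eqref{eq:fingerprint}, the second term equals $\one\{g<g'\}$ if $c=c'$, and it lies in $[0,16G/Q^2]$ otherwise. Thus
\[
0\le\mathcal Q_{c',g'}(u_{c,g})-\one\{(c,g)<(c',g')\}\le16G/Q^2 .
\]
Add a common multiple of the identity to the matrices of these forms to make them positive semidefinite. In the resulting moment sequence, the split after $(c,g)$ has SNR at least $Q^2/(16G)-1\ge p/(256G)-1$ for the unit vector $u_{c,g}/2$. This exceeds $s_p$ for large $p$. Therefore $N(p,s_p)\ge GQ^4-1\ge Gp^2/256-1$, and $G$ was arbitrary. The argument also applies along subsequences, which together with (i) gives the last assertion of the theorem.

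\smallskip
\emph{Argument for} (iii). Choose a prime $Q$ with $\ell^3(s+1)\le Q^2\le4\ell^3(s+1)$. Then $2\ell Q^2\le p$, so Lemma~\ref{lem:digits} applies with $w=1$. By~\eqref{eq:comparison}, every split of the sequence $(\Pi_j)$ has a direction with $\Dw\le\ell^2/Q^2$ and $\Db\ge1/\ell-\ell^2/Q^2\ge s\ell^2/Q^2$. \qed

\subsubsection{Proof of Theorem~\ref{thm:stochastic}}
\emph{Argument for} (i). We use the matrix Freedman inequality~\cite[Theorem~1.2]{Tropp} in the following form. Let $X_t$ be symmetric $p\times p$ martingale differences such that, almost surely, $\|X_t\|\le b$ and $\|\sum_t\mathbb E[X_t^2\mid\mathcal F_{t-1}]\|\le v$. Then, for $y>0$,
\[
\mathbb P\Bigl(\Bigl\|\sum_tX_t\Bigr\|\ge y\Bigr)\le2p\exp\Bigl(-\frac{y^2/2}{v+by/3}\Bigr).
\]

Put $\eta:=1/\log p$ and $h:=\lceil C_0\,p\log(np)/\eta^2\rceil$. For large $p$ we have $4\eta<\Delta$. Cut the sample into $K=\lfloor n/h\rfloor$ blocks of length $h$ and a remainder. If $K\le2$, take $\widehat{\mathcal T}=\{1,\dots,n\}$, which has at most $3h$ elements. Otherwise let $\widehat S_j$ and $S_j$ be the averages of $x_tx_t^\top$ and of $\Sigma_t$ over block~$j$. The differences $X_t=x_tx_t^\top-\Sigma_t$ satisfy $\|X_t\|\le Rp$ and $\mathbb E[X_t^2\mid\mathcal F_{t-1}]\preceq RpM\,I$. For a large enough constant $C_0$, Freedman's inequality and a union bound show that (A3) holds with probability at least $1-1/(np)$. We work on this event.

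A breakpoint may fall inside a block. We therefore run the sieve, at level $\Delta-2\eta$, once on the odd-numbered blocks and once on the even-numbered blocks. Let $\widehat{\mathcal T}$ consist of the first block, the last block, the remainder, and every block $j$ for which the split between blocks $j-1$ and $j+1$ survives.

Let $\tau$ be a $\Delta$-breakpoint of $(\Sigma_t)$ that lies in a block $j$ with $1<j<K$. Each $S_{j'}$ with $j'<j$ belongs to $\conv\{\Sigma_t:t\le\tau\}$, and each $S_{j'}$ with $j'>j$ belongs to $\conv\{\Sigma_t:t>\tau\}$. So the split between blocks $j-1$ and $j+1$ is a $\Delta$-breakpoint of the subsequence containing them. Theorem~\ref{thm:sieve}(i) gives $\tau\in\widehat{\mathcal T}$. Since $(M-m)/(\Delta-4\eta)=r+O(1/\log p)$, Theorem~\ref{thm:sieve}(ii) with $d=p$ gives
\[
|\widehat{\mathcal T}|\le h\bigl(3+C(p\log p)^r\bigr),
\]
which is the stated bound.

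\smallskip
\emph{Argument for} (ii). Take $\ell$, $w$, $Q$ and the sets $\mathcal V_j$ from Section~\ref{sec:proofsharp}. Let $V$ equal each element of $\mathcal V_j$ with probability $1/p$, and let $V=0$ otherwise. This is possible because $|\mathcal V_j|\le p$. Let $\xi_0,\dots,\xi_p$ be independent uniform signs, independent of $V$. Denote by $\mu_j$ the law of
\[
\sqrt{p(M-m)}\;\xi_0V+\sqrt m\,(\xi_1,\dots,\xi_p)^\top .
\]
This vector is centered, has second moment $mI+(M-m)\Pi_j$, and has squared norm at most $2Mp\le Rp$. Moreover,
\begin{equation}\label{eq:tv}
d_{\rm TV}(\mu_j,\mu_{j+1})\le|\mathcal V_j\triangle\mathcal V_{j+1}|/p .
\end{equation}

Put $h_0:=\lfloor p^{1-\zeta/2}\rfloor$ and $j(t):=\min\{\lceil t/h_0\rceil-1,\,2^\ell-1\}$. By~\eqref{eq:ell}, $n'\le(2^\ell-1)h_0$ for large $p$. Hence $j(\tau)\le2^\ell-2$ for $\tau\le n'$. Under the reference law $P_0$, let the $x_t$ be independent with laws $\mu_{j(t)}$. For $1\le\tau\le n'$, obtain $P_\tau$ from $P_0$ by using the law $\mu_{j(\tau)+1}$ at those times $t>\tau$ for which $j(t)=j(\tau)$.

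Under $P_\tau$, the observations up to time $\tau$ have laws $\mu_j$ with $j\le j(\tau)$, and all later ones have laws $\mu_j$ with $j>j(\tau)$. As in Section~\ref{sec:proofsharp}, the date $\tau$ is dominant for $u_{j(\tau)}$, with the stated bounds.

The laws $P_\tau$ and $P_0$ differ in at most $h_0$ observations. Let $J:=\lceil n'/h_0\rceil<2^\ell$. Each value of $j(\tau)$ is taken by at most $\min\{h_0,n'\}$ dates $\tau\le n'$, and $J\min\{h_0,n'\}\le2n'$. By~\eqref{eq:tv} and~\eqref{eq:changes},
\begin{align*}
\frac1{n'}\sum_{\tau=1}^{n'}d_{\rm TV}(P_\tau,P_0)
&\le\frac{\min\{h_0,n'\}}{n'}\cdot\frac{h_0}p\cdot4\ell Q^2J\\
&\le32\,\ell^5p^{-\zeta/2}=:\epsilon_p,
\end{align*}
and $\epsilon_p\to0$ by~\eqref{eq:ell}. If $\widehat{\mathcal T}$ has the stated coverage, then
\[
\mathbb E_0\bigl|\widehat{\mathcal T}\cap\{1,\dots,n'\}\bigr|=\sum_{\tau=1}^{n'}P_0(\tau\in\widehat{\mathcal T})\ge(1-\alpha-\epsilon_p)\,n' .
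\]
Some $\tau\le n'$ satisfies $d_{\rm TV}(P_\tau,P_0)\le\epsilon_p$. For this $\tau$ we get $\mathbb E_\tau|\widehat{\mathcal T}|\ge(1-\alpha-2\epsilon_p)\,n'$. \qed

\end{document}
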